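Claude

*Autonomous unpublished manuscript*

Research Article

# The Optimal Number of Sign Measurements for Stable Support Recovery in 1-Bit Compressed Sensing

## Abstract

We ask for one matrix $A$ such that, for every $x\in\mathbb R^n$, the vector $\operatorname{sign}(Ax)$ determines a list of at most $(1+\delta)k$ coordinates outside which the $l_1$-norm of $x$ is at most a constant times its best $k$-term approximation error. For fixed $\delta>0$ and $n\ge C_0(\delta)k$, we prove that the least possible number of rows has the exact order
$$k\log\frac nk\left(1+\frac{\log k}{\log\log(n/k)}\right).$$
Hence the order $k\log(n/k)$, which suffices for linear measurements, does not in general suffice for signs. The lower bound holds for every real matrix, every decoder, and every finite stability constant. The upper bound holds simultaneously for all $l_p$ with $0<p\le1$, and a polynomial-time decoder attains its order when $n$ is at most a fixed power of $k$. We also find the exact order when $r\le k/2$ large entries may be missed.

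## 1. Introduction

The standard compressed sensing (CS) model recovers $x\in\mathbb R^n$ from linear measurements $Ax$, where $A\in\mathbb R^{m\times n}$. With $m=O(k\log(n/k))$, one can compute a vector $x^*$ satisfying
$$\|x-x^*\|_1\le C\sigma_k(x)_1\quad\text{for all }x\in\mathbb R^n,\tag{1}$$
where $\sigma_k(x)_1$ is the best $k$-term approximation error [1–3].

In 1-bit CS [4], only $y=\operatorname{sign}(Ax)$ is observed. Even the direction of a sparse vector is then not determined exactly [5]. Stability bounds therefore contain a quantization term. For example, the uniform bound of Chen and Maleki [6] has an additive term of order $k/m$, up to logarithms.

Lian, Zhou, Tang, and Sun [7], building on Zhao and Xu [8], asked for stability without such a term. They pointed to the support or sign of the signal as the information that should be recoverable. For a model with additional linear measurements, they related stability to a restricted weak range space property, and they proposed the case of $l_p$ with $p<1$ for further study. Their theory does not say how many measurements stability requires.

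We answer this question for the support, using signs alone. The requirement is a list $L=L(y)$ such that
$$|L|\le(1+\delta)k,\qquad \|x_{L^c}\|_1\le C\sigma_k(x)_1\quad\text{for all }x\in\mathbb R^n.\tag{2}$$
With linear measurements, (2) follows from (1) by listing the $k$ largest entries of $x^*$.

The closest results for signs concern either exactly sparse signals or one fixed signal. Exact support recovery of all $k$-sparse signals takes $k^2$ measurements up to logarithms, for large $n$ [9]. Recovery of a superset of the support was proposed in [10]. Matsumoto, Mazumdar, and Pal [11] find a superset of size $(1+\delta)\|x\|_0$ from $O_\delta(k^{3/2}\log(n/k))$ signs, and they need only $O_\delta(k\log(n/k))$ signs if a fraction $\delta$ of the support may be missed. These guarantees do not cover a signal with an arbitrarily small tail. Nakos [12] allows a tail, but finds the heavy coordinates of a fixed signal with high probability.

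The main result of this paper is that, for fixed $\delta$ and $n\ge C_0k$, the number of signs necessary and sufficient for (2) is
$$\Theta\!\left(k\log\frac nk\left(1+\frac{\log k}{\log\log(n/k)}\right)\right).\tag{3}$$
For $n=k^2$, this is $\Theta(k\log^2k/\log\log k)$. When $n/k$ is a large constant, it is $\Theta(n\log n)$, so the number of signs must eventually exceed the dimension. If $r\le k/2$ large entries may be missed, then $\log k$ in (3) is replaced by $\log(2k/(r+1))$.

Several tools come from earlier work. We use Hoffman's error bound [13], as in [7]. Lemma 3 adapts the collision estimate of Berinde et al. [14]. Enlarging a list until it is closed is familiar from expander codes [15], and reducing the sparsity in stages is familiar from sparse recovery [16]. The use of one round of comparisons and of monotone paths is related to approximate sorting [17, 18]. Inequality (8) is an averaged form of the counting argument in group testing. The main new steps are Lemma 4, its use in Theorem 1, and Lemma 6.

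We use the following notation. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_S$ is $x$ with its entries outside $S$ set to zero. We take $\operatorname{sign}(0)=0$. A two-valued sign changes the required number of rows by a factor of at most two. Throughout, $k\ge1$ and $0\le r\le k/2$ are integers, $n\ge8k$, and
$$\lambda:=\log\frac nk\ge2,\qquad \xi:=\log\frac{2k}{r+1}.$$
The letters $c,C$ denote positive constants that depend only on $\delta$ and may change from line to line.

A *penalty* is an even subadditive function $\rho:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$ and vanishes at $0$. Examples are $|t|^p$ for $0<p\le1$. If $\rho$ is a penalty and $\tau>0$, then so is $\min\{\rho,\tau\}$. Put
$$\sigma_k(x)_\rho:=\min_{|S|\le k}\sum_{i\notin S}\rho(x_i),$$
and write $\sigma_k(x)_1$ when $\rho(t)=|t|$. For weights $w_i$, write $w(S)=\sum_{i\in S}w_i$.

## 2. Reformulation of (2) and Comparison Measurements

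**Definition 1** (support stability). A matrix $A$ is *support stable of order $(k,r)$* if there are a map $y\mapsto L(y)\subseteq[n]$ with $|L(y)|\le(1+\delta)k$ and a finite constant $C_A$ such that
$$\sigma_r(x_{L^c})_1\le C_A\,\sigma_k(x)_1,\qquad L=L(\operatorname{sign}(Ax)),\tag{4}$$
for all $x\in\mathbb R^n$.

The case $r=0$ is (2). The constant $C_A$ may depend on all the problem data.

Given $y$, let $A^+,A^-,A^0$ consist of the rows for which $y_t=1,-1,0$, respectively, and define
$$P_y:=\{x:A^+x\ge0,\ A^-x\le0,\ A^0x=0\}.$$
Stability is a property of the sparse points of these closed cones.

**Lemma 1.** *A map $L(\cdot)$ satisfies (4) with some finite constant if and only if, for every attainable $y$, every $k$-sparse vector in $P_y$ has at most $r$ nonzero entries outside $L(y)$.*

*Proof.* "⇒." Let $y=\operatorname{sign}(Av)$, and let $z\in P_y$ be $k$-sparse. Then $\operatorname{sign}(A(z+tv))=y$ for all $t>0$. Apply (4) and let $t\downarrow0$.

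"⇐." Let $y=\operatorname{sign}(Ax)$, and let $S$ index the $k$ largest entries of $|x|$. The linear system $z\in P_y$, $z_{S^c}=0$ is feasible. By Hoffman's error bound [13], it has a solution with $\|x-z\|_1\le\gamma_{y,S}\|x_{S^c}\|_1$, where $\gamma_{y,S}$ does not depend on $x$. Since $z_{L^c}$ is $r$-sparse, $\sigma_r(x_{L^c})_1\le\|x-z\|_1$. There are only finitely many pairs $(y,S)$. □

Our matrices are built from families of maps $h_1,\dots,h_d:[n]\to[b]$. A *bucket* is a pair $\alpha=(t,j)$, which we also regard as the set $h_t^{-1}(j)$. Let $N(T)$ be the set of buckets that meet $T$. The family is a *$(q,\eta)$-expander* if
$$|N(T)|\ge(1-\eta)d|T|\quad\text{whenever }|T|\le q.$$

Put $u_\alpha=\sum_{i\in\alpha}x_i$. For distinct buckets $\alpha,\alpha'$ of one map, the signs of $u_\alpha+u_{\alpha'}$ and $u_\alpha-u_{\alpha'}$ determine the sign of $|u_\alpha|-|u_{\alpha'}|$. Thus *comparing* two buckets costs two rows with entries $0,\pm1$. If $w_i=\rho(x_i)$, subadditivity gives
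$$\rho(u_\alpha)\le w(\alpha),\qquad w_i\le\rho(u_\alpha)+w(\alpha\setminus\{i\})\quad(i\in\alpha).\tag{5}$$

**Lemma 2.** *Suppose that $0<\eta\le1$ and*
$$1\le q\le\min\{\eta^2b/8,\ b^2/k\},\qquad \eta d\ge4+\frac{6\lambda}{\log(b/q)}.$$
*Then independent uniformly random maps form a $(q,\eta)$-expander with probability at least $9/10$. The condition on $d$ holds, in particular, if $\eta d\ge5\lambda$.*

*Proof.* Reveal the $dj$ values on a set of size $j\le q$ one at a time. Each repeats an earlier bucket with conditional probability at most $j/b$. By the Chernoff bound, the probability of more than $\eta dj$ repetitions is at most
$$\left(\frac{ej}{\eta b}\right)^{\eta dj}\le(j/b)^{\eta dj/2}.$$
There are at most $(en/j)^j\le[e^{1+\lambda}(b/j)^2]^j$ such sets. Hence the failure probability is at most $\sum_{j\ge1}e^{(1-2\lambda)j}<1/10$. The last assertion follows from $\log(b/q)>2$. □

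**Lemma 3.** *Consider a $(2q,\eta)$-expander, weights $w_i\ge0$, and numbers $c_\alpha\ge0$. Let $T\subseteq S\subseteq V\subseteq[n]$, where $|S|\le q$ and $w_i\ge w_j$ for all $i\in S$, $j\in V\setminus S$. Suppose that each $i\in T$ lies in at least $\theta d$ buckets $\alpha$ with*
$$w_i\le c_\alpha+w\big((\alpha\cap V)\setminus\{i\}\big).\tag{6}$$
*Then*
$$\theta d\,w(T)\le\sum_\alpha c_\alpha+6\eta d\,w(V).\tag{7}$$

*Proof.* Assume $S\ne\emptyset$, and order $V$ by nonincreasing weight with $S$ first. The *owner* of $\alpha\in N(S)$ is its first element in $V$. Let $\Xi$ be the sum, over $\alpha\in N(S)$, of the weights of the other elements of $\alpha\cap V$.

By expansion, the first $j$ elements of $S$ occur as nonowners at most $\eta dj$ times. Summation by parts shows that $S$ contributes at most $\eta d\,w(S)$ to $\Xi$.

Split $V\setminus S$ into consecutive blocks $B_1,B_2,\dots$ of size $|S|$, the last possibly smaller, and put $B_0=S$. By expansion of $S\cup B_j$, elements of $B_j$ occur in buckets of $N(S)$ at most $2\eta d|S|$ times. Each has weight at most $w(B_{j-1})/|S|$. Therefore $\Xi\le3\eta d\,w(V)$.

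Now sum $w_i$ over the pairs $(i,\alpha)$ with $i\in T\cap\alpha$ that satisfy (6). Nonowners contribute at most $\Xi$. Owners contribute at most $\sum_\alpha c_\alpha+\Xi$. □

## 3. Stability Analysis

We first bound the number of rows from below. For $S\subseteq[n]$, let $R(S)$ be the set of rows of $A$ whose support meets $S$. A tuple $(i_1,\dots,i_\nu)$ is *$S$-separated* if $R(i_j)\cap R(i_{j'})\subseteq R(S)$ whenever $j\ne j'$. Every matrix has many separated tuples.

**Lemma 4.** *Let $A\in\mathbb R^{m\times n}$, and let $\nu=2^J\le k/16$, where $J\ge0$ is an integer. There is a set $S$ with $|S|\le k/4$ such that a uniformly random tuple in $[n]^\nu$ is $S$-separated with probability at least $\exp(-10^4m\nu^2/k^2)$.*

*Proof.* We first show that independent, identically distributed random subsets $X,X',X_1,\dots,X_{2q}$ of $[m]$ always satisfy
$$\Pr\big(X\cap X'\subseteq X_1\cup\dots\cup X_{2q}\big)\ge e^{-m/q^2}.\tag{8}$$
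Fix $I\subseteq[m]$. Put $Y=I\cap(X_1\cup\dots\cup X_q)$ and $f(Z)=\Pr(X\cap I\subseteq Z)$. Then $\Pr(Y=Z)\le f(Z)^q$. The entropy of $Y$ is at most $|I|$, so $\mathbb E\log f(Y)\ge-|I|/q$. Jensen's inequality gives
$$\Pr(X\cap I\subseteq Y)=\mathbb Ef(Y)\ge e^{-|I|/q}.$$
Now take $I=X'\setminus(X_{q+1}\cup\dots\cup X_{2q})$, which is independent of $X,X_1,\dots,X_q$. By symmetry, $\mathbb E|I|\le m/(q+1)$. A second use of Jensen's inequality proves (8).

We next construct sets $S_j$ and families $F_j\subseteq[n]^{2^j}$ of $S_j$-separated tuples. Write the density of $F_j$ as $e^{-\Delta_j}$, and start with $S_0=\emptyset$ and $F_0=[n]$. For $j<J$, apply (8) to the row set of a uniform member of $F_j$, with
$$q=q_j:=\left\lceil\frac{k}{48\nu}\Big(\frac32\Big)^{J-j}\right\rceil.$$
By averaging, we can fix $2q_j$ members of $F_j$ such that the inclusion in (8) holds for a fraction at least $e^{-m/q_j^2}$ of the pairs in $F_j\times F_j$. Add the entries of these fixed members to $S_j$ to obtain $S_{j+1}$. Let $F_{j+1}$ consist of the concatenations of those pairs. Its members are $S_{j+1}$-separated, and $\Delta_{j+1}\le2\Delta_j+m/q_j^2$. Consequently,
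$$|S_J|\le\sum_{j<J}2q_j2^j\le2\nu+\frac k{24}\sum_{i\ge1}\Big(\frac34\Big)^i\le\frac k4,$$
$$\Delta_J\le\frac{48^2m\nu^2}{2k^2}\sum_{i\ge1}\Big(\frac89\Big)^i\le\frac{10^4m\nu^2}{k^2}.\qquad\square$$

**Theorem 1.** *Let $\delta>0$ and $n\ge C_0k$, where $C_0=(68(1+\delta))^2$. If $A\in\mathbb R^{m\times n}$ is support stable of order $(k,r)$, then*
$$m\ge c\,k\lambda\left(1+\frac{\xi}{\log\lambda}\right).$$
*The constant $c$ depends only on $\delta$, and not on $C_A$.*

*Proof.* Put $K=\lfloor(1+\delta)k\rfloor$ and $\mu=m/(k\lambda)$. Note that $68K/n\le e^{-\lambda/2}$. The proof has five steps.

*Step 1. Counting.* Apply (4) to indicator vectors. Every $k$-set must have at least $k/2$ elements in one of at most $3^m$ lists. For a fixed list, a random $k$-set has this property with probability at most $(4K/n)^{k/2}\le e^{-k\lambda/4}$. Hence $\mu\ge1/5$.

It remains to prove that $\xi\le C\mu\log\lambda$. This is immediate if $\mu>k/10^5$. Otherwise, choose a power of two $\nu\ge1$ with
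$$\frac{k}{2\cdot10^5\mu}<\nu\le\frac{k}{10^5\mu}.$$
Lemma 4 gives a set $S$ with $|S|\le k/4$ for which the $S$-separated $\nu$-tuples have density at least $e^{-\lambda\nu/10}$.

*Step 2. Constructing layers.* We choose disjoint $S$-separated subsets of $S^c$, called layers. Suppose that the layers chosen so far have fewer than $16K$ elements in total. Call a position of a random $\nu$-tuple old if its entry lies in $S$, lies in one of these layers, or repeats an earlier entry. The probability of more than $\nu/2$ old positions is at most
$$2^\nu(17K/n)^{\nu/2}\le e^{-\lambda\nu/4}<e^{-\lambda\nu/10}.$$
Thus some separated tuple supplies a new layer of size at least $\nu/2$. Continuing, and trimming the last layer, we obtain a set $W$ of size $16K$ divided into $s\le32K/\nu+1\le C\mu$ layers.

*Step 3. Bounding degrees.* Put each element of $W$ into $S'$ independently with probability $p=k/(256K)$, and let $H=S\cup S'$. Join two elements of $W$ by an edge if they lie in the support of a common row outside $R(H)$. No edge lies inside a layer.

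A row containing $t$ elements of $W$ contributes at most $t^2e^{-pt}/2\le1/(2p^2)$ edges in expectation. Also $\mathbb E|S'|=k/16$. By Markov's inequality, we can fix $S'$ such that $|H|\le k/2$ and there are at most $m/p^2$ edges. At least $8K$ vertices then have degree at most
$$\Delta:=\frac{m}{4p^2K}\le C\mu\lambda.$$
Let $V$ consist of those that are not in $S'$. Then $|V|\ge4K$.

*Step 4. Ordering the layers.* Order the layers uniformly at random. For $i\in V$, let $U_i$ consist of $i$ and all vertices reachable from $i$ by paths in $V$ that move to an earlier layer at every step. At most $\Delta^j$ paths of length $j$ in $V$ start at $i$. Each has the required order with probability at most $1/j!$, and none has it if $j>s$. Hence
$$\mathbb E|U_i|\le\sum_{j=0}^s\frac{\Delta^j}{j!}\le\lambda^se^{\Delta/\lambda}=:Z,\qquad \log Z\le C\mu\log\lambda.\tag{9}$$
By Markov's inequality and averaging, we can fix an order for which at least $2K$ vertices satisfy $|U_i|\le2Z$. Call these vertices good.

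*Step 5. Constructing the signal.* List $H$ first and then $V$, layer by layer, as $i_1,i_2,\dots$. Put $v_{i_j}=\theta^j$, and set all other entries of $v$ to zero. The *leader* of a row meeting $H\cup V$ is the first listed index in its support. Choose $\theta>0$ so small that, in every such row of $Av$, the term of the leader exceeds in absolute value the sum of the absolute values of the other terms. Let $y=\operatorname{sign}(Av)$.

Since $|L(y)|\le K$ and $r+1\le K$, there are $r+1$ good vertices outside $L(y)$. Let $U$ be the union of $H$ and their sets $U_i$.

Every row meeting $U$ has its leader in $U$. This is clear if the row meets $H$. Otherwise, the row contains an element $j$ of one of the chosen sets $U_i$. Its leader is then either $j$ or a neighbor of $j$ in an earlier layer, and so lies in $U_i$.

Thus each entry of $Av_U$ either vanishes or has the sign prescribed by $y$; that is, $v_U\in P_y$. This vector has at least $r+1$ nonzero entries outside $L(y)$, so Lemma 1 gives
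$$k<|U|\le k/2+2Z(r+1).$$
By (9) and $\mu\ge1/5$, we obtain $\xi\le\log(8Z)\le C\mu\log\lambda$. □

We now show that this number of rows is sufficient. The first of two lemmas finds all but $a$ of the large entries, at a cost inversely proportional to $a+1$.

**Lemma 5.** *Let $0<\delta\le1$, and let $0\le a\le k$ be an integer. There are a $\{0,\pm1\}$-matrix with at most $Ck^2\lambda/(a+1)$ rows and a polynomial-time decoder whose output $L$ satisfies*
$$|L|\le(1+\delta)k,\qquad \sigma_a(x_{L^c})_\rho\le\frac{34}\delta\,\sigma_k(x)_\rho$$
*for every $x$ and every penalty $\rho$.*

*Proof.* *Step 1. The matrix.* Put
$$\theta=\delta/8,\quad \eta=\theta/24,\quad a_0=\lfloor\theta a/4\rfloor,\quad b=\lceil32k/\eta^2\rceil,\quad d=\lceil5\lambda/\eta\rceil.$$
Take a $(4k,\eta)$-expander from Lemma 2.

Let $D=\lceil2b^3/(\theta^2k^2(a_0+1))\rceil$. There are maps $\phi_1,\dots,\phi_D:[b]\to[b]$ such that, for every $U\subseteq[b]$, all but at most $a_0$ indices $j$ satisfy
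$$\left|\frac{|\{p:\phi_p(j)\in U\}|}{D}-\frac{|U|}b\right|\le\frac{\theta k}b.\tag{10}$$
Indeed, by Hoeffding's inequality, random maps fail with probability at most
$$4^b\big(2e^{-2D\theta^2k^2/b^2}\big)^{a_0+1}<1.$$
Compare each bucket $(t,j)$ with every $(t,\phi_p(j))$ different from it. This uses at most $2dbD\le Ck^2\lambda/(a+1)$ rows.

*Step 2. The decoder.* For each $t$, rank the $b$ buckets by nonincreasing $|u_\alpha|$, breaking ties by index. Select $(t,j)$ if $(t,\phi_p(j))$ is ranked no later than $(t,j)$ for at most a fraction $(1+\theta)k/b$ of the indices $p$. The comparisons determine the set $H$ of selected buckets.

Apply (10) to the first $k$ buckets of a map. It shows that at most $a_0$ of them are unselected. Let $E$ be the set of these unselected buckets over all maps, so that $|E|\le da_0$. Applying (10) to the first $\lfloor(1+2\theta)k\rfloor+1$ buckets gives
$$|H|\le d\big((1+2\theta)k+a_0\big)\le(1+3\theta)dk.$$

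Start with $L=\emptyset$. While some $i\notin L$ has at most $\theta d$ buckets outside $H\cup N(L)$, add it to $L$. As long as $|L|\le4k$,
$$(1-\eta)d|L|\le|N(L)|\le|H|+\theta d|L|.$$
Hence $|L|\le(1+3\theta)k/(1-2\theta)\le(1+\delta)k$ throughout the process.

*Step 3. The error.* Put $w_i=\rho(x_i)$ and $\sigma=\sigma_k(x)_\rho$, and let $S$ index the $k$ largest entries of $|x|$. The set $S$ meets at most $k$ buckets of each map, while $H\cup E$ contains the $k$ largest. Thus (5) gives
$$\sum_{\alpha\notin H\cup E}\rho(u_\alpha)\le d\sigma.\tag{11}$$

Starting from $Z=\emptyset$, repeatedly add to $Z$ an index of $S\setminus(L\cup Z)$ that has more than $\theta d/2$ buckets in $E\cup N(Z)$. Then
$$(1-\eta)d|Z|\le|N(Z)|\le da_0+(1-\theta/2)d|Z|,$$
so $|Z|\le4a_0/\theta\le a$.

Put $V=(L\cup Z)^c$ and $T=S\cap V$. Every $i\in T$ has at least $\theta d/2$ buckets outside $H\cup E\cup N(L\cup Z)$. By (5), these satisfy (6) if we take $c_\alpha=\rho(u_\alpha)$ outside $H\cup E$ and $c_\alpha=0$ otherwise. Lemma 3 and (11) yield
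$$\frac\theta2w(T)\le\sigma+\frac\theta4\big(w(T)+\sigma\big).$$
Therefore $\sigma_a(x_{L^c})_\rho\le w(T)+\sigma\le(4/\theta+2)\sigma\le34\sigma/\delta$. □

The second lemma reuses one set of comparisons in $s$ decoding rounds. The number of rows grows linearly in $s$, whereas the number of missed entries decreases exponentially.

**Lemma 6.** *For $0<\delta\le1$, there is $c_1=c_1(\delta)\in(0,e^{-2})$ with the following property. Let $s\ge1$ and $1\le a\le c_1k/s^2$ be integers, and put*
$$\zeta:=\min\{\lambda,\log(k/a)\}\ge2,\qquad \kappa:=\min\{1/\zeta,\ s/\lambda\}.$$
*There are a $\{0,\pm1\}$-matrix with at most $Csk\lambda$ rows and a decoder which, given the signs and any set $L_0$ with $|L_0|\le2k$, returns $L\supseteq L_0$ such that*
$$|L|\le|L_0|+\delta k,\qquad \sigma_{a'}(x_{L^c})_\rho\le3\,\sigma_a(x_{L_0^c})_\rho\tag{12}$$
*for every $x$, every penalty $\rho$, and every integer $a'\ge0$ with $a'+1\ge2a\kappa^s$. If $\kappa$ is replaced by $1/\zeta$, the decoder can be taken to run in polynomial time.*

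*Proof.* *Step 1. The matrix.* Put
$$\eta=\frac\delta{64},\quad b=\left\lfloor\frac{\delta k}{8s}\right\rfloor,\quad D=\left\lceil\frac{32k}{\eta^2b}\right\rceil,\quad \Lambda=\left\lceil\frac D\eta\right\rceil,\quad d=\lceil C_1\lambda\rceil.$$
We take $c_1$ sufficiently small and $C_1$ sufficiently large in terms of $\delta$. Then $b\ge\delta k/(16s)$, so $D,\Lambda\le Cs$ with $C$ independent of $c_1$ and $C_1$. Moreover,
$$b^2\ge16ka,\qquad 2a/b\le\sqrt{a/k}\le\sqrt{c_1}.\tag{13}$$

Choose independent random maps $h_t=(g_t,f_t):[n]\to[b]\times[D]$ for $t\in[d]$. We reserve the word bucket for the maps $h_t$ and call the buckets of $g_t$ *groups*. Each group consists of $D$ buckets. Let $G(T)$ be the set of groups meeting $T$. Compare all pairs of buckets within each group. This uses at most $dbD^2\le Csk\lambda$ rows.

Call a pair $(T,T')$ of disjoint sets, each of size at most $a$, *tight* if
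$$|G(T)\cap G(T')|>\frac d8|T|+64|T'|.\tag{14}$$
We claim that the following properties hold together with positive probability.

(E1) The maps $h_t$ form a $(4k,\eta)$-expander.

(E2) The maps $g_t$ form a $(2a,\eta')$-expander, where $\eta'=1/(48\zeta)$.

(E3) Suppose that a sequence of tight pairs $(T_j,T'_j)$ involves at most $4k$ indices and that each $T_j$ is disjoint from all sets in earlier pairs. Then $\sum_j|T_j|<\delta k/2$.

By Lemma 2, each of (E1) and (E2) holds with probability at least $9/10$. For (E2), note that (13) gives $2a/b\le\eta'^2/8$ when $c_1$ is small, and also $\log(b/(2a))\ge\zeta/2$. Thus $d\ge768\lambda$ suffices.

For (E3), fix a set of $4k$ indices and consider pairs inside it with $|T|=t$ and $|T'|=v$. Tightness requires $t\ge1$ and $1\le v\le dt/64$. By (13), $4ek/v\le(b/v)^2$, and hence $4ek/t\le d(b/v)^2$. For $d\ge64$, the number of pairs of these sizes is therefore at most
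$$d^t(b/v)^{2t+2v}\le d^t(b/v)^{dt/16}.$$
Conditionally on all values of the maps outside $T$, a given pair is tight with probability at most $2^{dt}(v/b)^{dt/8}$. For fixed $t$, the sum of these bounds over all pairs is at most
$$dt\cdot d^t\,2^{dt}(a/b)^{dt/16}\le\big(8(a/b)^{1/16}\big)^{dt}\le e^{-dt},$$
provided that $c_1$ is small.

In a sequence as in (E3), tightness of the earlier pairs does not involve the values on $T_j$, so these bounds multiply. An integer $p$ has at most $2^p$ ordered decompositions into positive integers. Hence (E3) fails with probability at most
$$\binom n{4k}\sum_{p\ge\delta k/2}(2e^{-d})^p\le2e^{4k\lambda}(2e^{-d})^{\delta k/2}<\frac1{10}$$
when $C_1$ is large. Fix maps satisfying (E1)–(E3).

*Step 2. The decoder.* Start with $L=L_0$. A group is *crowded* if it contains more than $\Lambda$ elements of the current list $L$. A bucket is *marked* if it meets $L$, lies in a crowded group, or has been declared a winner.

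Perform $s$ rounds. At the start of a round, in every group that has unmarked buckets, declare one unmarked bucket with the largest $|u_\alpha|$ a *winner*. Then apply the following rules until neither applies.

(a) If $i\notin L$ has at least $d/2$ marked buckets, add $i$ to $L$.

(b) If $(T,T')$ is tight, where $T\subseteq L^c$ and $T'\subseteq L$, add $T$ to $L$.

*Step 3. The size of the list.* Suppose that $|L|\le4k$. By (E3), rule (b) has added fewer than $\delta k/2$ indices. Let $P$ be the set added by rule (a). There are at most $sdb$ winners, and crowded groups contain at most $dD|L|/\Lambda\le\eta d|L|$ buckets. Each index in $P$ had at most $d/2$ unmarked buckets when it was added. By (E1),
$$(1-\eta)d|L|\le|N(L)|\le d|L|-\frac d2|P|+sdb+\eta d|L|.$$
Thus $|P|\le4\eta|L|+2sb\le\delta k/2$, and $|L|\le|L_0|+\delta k\le3k$. One application of a rule adds at most $k$ indices, so this estimate holds throughout by induction.

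*Step 4. Contraction in one round.* Let $S$ index the $a$ largest entries of $|x|$ in $L_0^c$. Put $w_i=\rho(x_i)$ and
$$\sigma=w((L_0\cup S)^c)=\sigma_a(x_{L_0^c})_\rho.$$
Let $L$ and $L'$ be the lists before and after a round, and put $T=S\setminus L'$.

Every $i\in T$ has more than $d/2$ unmarked buckets after the round. Let $\alpha$ be one of them and $\gamma$ its group. Then $\gamma$ is not crowded. In this round it had a winner $\omega\ne\alpha$ with $|u_\omega|\ge|u_\alpha|$, and neither $\alpha$ nor $\omega$ meets $L$. By (5),
$$w_i\le w(\alpha\setminus\{i\})+w(\omega)\le w\big(\gamma\setminus(L\cup\{i\})\big).\tag{15}$$
Apply Lemma 3 to the groups, with the sets $T\subseteq S\setminus L\subseteq L^c$ and $c_\gamma=0$. By (E2),
$$w(T)\le12\eta'w(L^c)\le\frac1{4\zeta}\big(w(S\setminus L)+\sigma\big).\tag{16}$$

Rule (b) gives a second estimate. Put $T'=S\cap(L'\setminus L)$, $V=L^c\setminus T'$, and
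$$c_\gamma=\min\Big\{\max_{i\in\gamma\cap T}w_i,\ \Lambda\max_{j\in\gamma\cap T'}w_j\Big\},$$
where an empty maximum is zero. The groups in (15) contain at most $\Lambda$ elements of $T'$, so they satisfy (6) for these choices.

Write $T_\tau=\{i\in T:w_i>\tau\}$, and define $T'_\tau$ in the same way. Since rule (b) no longer applies, no pair $(T_\tau,T'_{\tau/\Lambda})$ is tight. Hence
$$\sum_\gamma c_\gamma=\int_0^\infty|G(T_\tau)\cap G(T'_{\tau/\Lambda})|\,\mathrm d\tau\le\frac d8w(T)+64\Lambda w(T').$$
The set $T$ consists of heaviest elements of $V$, and $6\eta'\le1/16$. Lemma 3 therefore gives
$$\frac12w(T)\le\frac18w(T)+\frac{64\Lambda}{d}w(T')+\frac1{16}\big(w(T)+\sigma\big).$$
Since $\Lambda\le Cs$, a large $C_1$ yields
$$w(T)\le\frac s\lambda\,w(S\setminus L)+\frac\sigma5.\tag{17}$$

By (16) and (17), $w(S\setminus L')\le\kappa w(S\setminus L)+\sigma/2$. As $\kappa\le1/2$, the final list $L$ satisfies
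$$w(S\setminus L)\le\kappa^sw(S)+\sigma.\tag{18}$$

*Step 5. Removing the term $w(S)$.* Neither the decoder nor $S$ depends on $\rho$. We may therefore apply (18) to the penalty $\min\{\rho,\tau\}$. For every $\tau>2\sigma/(a'+1)$, this gives
$$\sum_{i\in S\setminus L}\min\{w_i,\tau\}\le\kappa^sa\tau+\sigma<(a'+1)\tau.$$
So at most $a'$ indices of $S\setminus L$ have $w_i\ge\tau$, and the others have total weight less than $(a'+1)\tau$. Hence
$$\sigma_{a'}(x_{L^c})_\rho\le(a'+1)\tau+\sigma.$$
Letting $\tau\downarrow2\sigma/(a'+1)$ proves (12).

Without rule (b), the decoder runs in polynomial time, and Step 3 and (16) remain valid. This proves the last assertion. □

**Theorem 2.** *Let $0<\delta\le1$ and $n\ge8k$. There are a matrix $A\in\{0,\pm1\}^{m\times n}$ with*
$$m\le C\,k\lambda\left(1+\frac\xi{\log\lambda}\right)\tag{19}$$
*and a decoder $L=L(\operatorname{sign}(Ax))$ such that, for every $x\in\mathbb R^n$ and every penalty $\rho$,*
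$$|L|\le(1+\delta)k,\qquad \sigma_r(x_{L^c})_\rho\le\frac{1000}\delta\,\sigma_k(x)_\rho.\tag{20}$$
*The decoder can be taken to run in polynomial time if $\log\lambda$ in (19) is replaced by $\log\lambda'$, where $\lambda'=\min\{\lambda,2+\xi\}$.*

*Proof.* Use Lemmas 5 and 6 with $\delta/3$ in place of $\delta$. Put
$$s=\left\lceil\frac{3\xi}{\log\lambda}\right\rceil,\quad s_1=\lceil6\sqrt s\,\rceil,\quad a_1=\left\lfloor\frac{c_1k}{s_1^2}\right\rfloor,\quad a_2=\left\lfloor\frac{c_1k}{s^2e^{\sqrt s}}\right\rfloor.$$
Stack the following three matrices and run their decoders in order. We stop after (i) if $a_1=0$, and after (ii) if $a_2=0$.

(i) Apply Lemma 5 with $a=a_1$. This takes at most $Cs_1^2k\lambda\le Csk\lambda$ rows.

(ii) Apply Lemma 6 with $s_1$ rounds, $a=a_1$, and $a'=a_2$. This is allowed because $\kappa\le1/2$ and $2^{s_1}\ge2s^2e^{\sqrt s}$.

(iii) Apply Lemma 6 with $s$ rounds, $a=a_2$, and $a'=r$. Here $\zeta\ge\min\{\lambda,\sqrt s\}$. If $s\le\lambda^{2/3}$, then $s/\lambda\le\lambda^{-1/3}$. Otherwise, $1/\zeta\le\lambda^{-1/3}$. In both cases,
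$$2a_2\kappa^s\le2k\lambda^{-s/3}\le2ke^{-\xi}=r+1,$$
as required.

The total number of rows is at most $Csk\lambda$. The final list has at most $(1+\delta)k$ elements, and the error constants multiply to at most $9\cdot102/\delta$.

For the polynomial-time version, take instead $s=\lceil4\xi/\log\lambda'+\sqrt{2+\xi}\,\rceil$, which is at most $C(1+\xi/\log\lambda')$. Stage (ii) uses only $1/\zeta\le1/2$. In stage (iii), we have $\zeta\ge(\lambda')^{1/4}$, so $\zeta^{-s}\le e^{-\xi}$. □

For $r=0$ and $\rho(t)=|t|^p$, inequality (20) reads
$$\|x_{L^c}\|_p^p\le\frac{1000}{\delta}\min_{\|z\|_0\le k}\|x-z\|_p^p,$$
with the same matrix and the same list for all $0<p\le1$. If $r=0$ and $n$ is at most a fixed power of $k$, then $\log\lambda'$ and $\log\lambda$ have the same order. The polynomial-time decoder then attains the order (19).

Theorems 1 and 2 together give the following result. Its case $r=0$ is (3).

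**Corollary 1.** *Fix $\delta>0$. For $n\ge C_0k$ and $0\le r\le k/2$, the least number of rows of a matrix that is support stable of order $(k,r)$ is*
$$\Theta\!\left(k\log\frac nk\left(1+\frac{\log(2k/(r+1))}{\log\log(n/k)}\right)\right).$$
*The order is the same whether the stability constant is arbitrary or is required to be at most $1000/\min\{\delta,1\}$.*

Finally, we return to reconstruction from signs and noisy linear measurements, as in [7]. If the linear measurements may be chosen after the signs are seen, their number need not contain a logarithmic factor.

**Corollary 2.** *Let $0<\delta\le1$ and $n\ge8k$. There is a matrix $A$ with at most $Ck\log(n/k)$ rows, and for each $y$ there is a matrix $B_y$ with at most $(1+\delta)k$ rows and columns of Euclidean norm at most $2$, with the following property. For every $x\in\mathbb R^n$ and every given $\epsilon\ge0$, the signs $y=\operatorname{sign}(Ax)$ and any $\tilde b$ with $\|\tilde b-B_yx\|_2\le\epsilon$ determine a vector $x^*$ such that*
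$$\|x-x^*\|_1\le C\big(\sigma_k(x)_1+\sqrt k\,\epsilon\big).$$

*Proof.* We use the following standard result [3, Theorems 6.12 and 9.2]. For $1\le r\le n/2$, there is a matrix $\Phi$ with $O(r\log(en/r))$ rows and column norms at most $2$ for which $l_1$-minimization recovers every $z$ from $\Phi z$, under noise of Euclidean norm at most $\epsilon$, with $l_1$-error $O(\sigma_r(z)_1+\sqrt r\,\epsilon)$.

Take $r=\lfloor ck/\lambda\rfloor$, with $c$ so small that $r\le k/2$ and $\Phi$ has at most $\delta k/2$ rows. Then $\xi\le\log(2\lambda/c)$, so Theorem 2 with $\delta/2$ uses at most $Ck\lambda$ signs.

Let $B_yx$ consist of the entries of $x$ on $L=L(y)$, followed by $\Phi x_{L^c}$. Define $x^*$ on $L$ by the measured entries, and on $L^c$ by the recovered vector. If $r=0$, omit $\Phi$ and set $x^*_{L^c}=0$. The error on $L$ is at most $\sqrt{2k}\,\epsilon$, and (20) bounds the error on $L^c$. □

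## 4. Conclusions

We have determined, up to constants depending on $\delta$, how many signs are needed for stable support recovery when $n/k$ exceeds a constant. The extra factor over linear CS comes from signals whose entries have widely separated magnitudes. It disappears if about $k/\log(n/k)$ large entries may be missed.

The signs in this paper are exact, and the matrices are obtained by the probabilistic method. It remains open to treat corrupted signs, to find the best dependence on $\delta$, and to attain the optimal order with a polynomial-time decoder for all $n$ and $r$.

## Data Availability

No data were used in this study.

## References

[1] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Communications on Pure and Applied Mathematics*, vol. 59, pp. 1207–1223, 2006.

[2] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *Journal of the American Mathematical Society*, vol. 22, pp. 211–231, 2009.

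[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, NY, USA, 2013.

[4] P. T. Boufounos and R. G. Baraniuk, "1-bit compressive sensing," in *Proceedings of the 42nd Annual Conference on Information Sciences and Systems*, 2008.

[5] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Transactions on Information Theory*, vol. 59, pp. 2082–2102, 2013.

[6] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: a unified framework," arXiv:2609.02120, 2026.

[7] Y. Lian, J. Zhou, J. Tang, and Z. Sun, "Stability of 1-bit compressed sensing in sparse data reconstruction," *Mathematical Problems in Engineering*, 2020.

[8] Y. Zhao and C. Xu, "1-bit compressive sensing: reformulation and RRSP-based sign recovery theory," *Science China Mathematics*, vol. 59, pp. 2049–2074, 2016.

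[9] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," arXiv:1705.00763, 2017.

[10] L. Flodin, V. Gandikota, and A. Mazumdar, "Superset technique for approximate recovery in one-bit compressed sensing," arXiv:1910.13971, 2019.

[11] N. Matsumoto, A. Mazumdar, and S. Pal, "Improved support recovery in universal one-bit compressed sensing," arXiv:2210.16657, 2022.

[12] V. Nakos, "On fast decoding of high-dimensional signals from one-bit measurements," arXiv:1603.08585, 2016.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[14] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," in *Proceedings of the 46th Annual Allerton Conference on Communication, Control, and Computing*, 2008.

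[15] M. Viderman, "Linear-time decoding of regular expander codes," *ACM Transactions on Computation Theory*, vol. 5, no. 3, 2013.

[16] E. Porat and M. J. Strauss, "Sublinear time, measurement-optimal, sparse recovery for all," in *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[17] B. Bollobás and G. Brightwell, "Graphs whose every transitive orientation contains almost every relation," *Israel Journal of Mathematics*, vol. 59, pp. 112–128, 1987.

[18] N. Alon and Y. Azar, "Parallel comparison algorithms for approximation problems," *Combinatorica*, vol. 11, pp. 97–122, 1991.
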